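# A Hurwitz Criterion for Large Gaussian Tensors of High Order: Z-Eigenvalues Determine Global Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a matrix decide the stability of a linear system. For general tensor systems, the available spectral tests pass through a symmetrization and are only sufficient. This paper shows that the spectrum of the unsymmetrized tensor gives the exact stability threshold for large Gaussian tensors of sufficiently high order. We consider $\dot y=Ay^{d}-\mu|y|^{d-1}y$ in $\mathbb R^n$, where $A$ has independent $N(0,1/n)$ entries, $d$ is fixed, and $n\to\infty$. Let $\lambda_d=\sqrt{d\log d/(d-1)}$. There is an absolute constant $d_0$ such that, for $d\ge d_0$ and $\mu\ne\lambda_d$, three statements are equivalent with probability tending to one: the origin is globally asymptotically stable; every Z-eigenvalue of $A$ is smaller than $\mu$; and $\mu>\lambda_d$. The result covers all initial conditions simultaneously, including in a range of $\mu$ where the symmetrization test fails. The proof combines a Gaussian comparison inequality for finite families of states with a Carleman-type estimate along trajectories. The constant $d_0$ is not made explicit, and sufficiency of the criterion for low orders remains open.

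## I. Introduction

A linear system $\dot y=Ay$ is asymptotically stable exactly when $A$ is Hurwitz. Negative definiteness of the symmetric part of $A$ is a simpler condition, but it is only sufficient.

For systems with higher-order interactions, only the second test has a general counterpart. Cui, Zhang, Jardón-Kojakhmetov and Cao [1] certify the decrease of $|y|^2$ through eigenvalues and unfoldings of symmetrized coefficient tensors. They remark that the original tensor offers no direct spectral characterization of stability. Spectral criteria are known under special structure, such as orthogonal decomposability [2] or a Metzler sign pattern [3]. No computable criterion can cover all tensors, because global asymptotic stability of homogeneous polynomial systems is undecidable [4].

Following May [5], one can instead ask about a typical large system. Here the literature has concentrated on equilibria. Their expected number was computed in [6]–[8], and their typical number was studied in [9], [10]. Belga Fedeli, Fyodorov and Ipsen [8] found a ball around the origin that contains no other equilibrium, and described its dynamical interpretation as largely speculative. Indeed, counting equilibria says nothing about periodic or chaotic orbits; see also [11, Problem 6.3].

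In this paper, we study
$$\dot y=Ay^{d}-\mu|y|^{d-1}y,\qquad y\in\mathbb R^n,\tag{1}$$
where $A\in\mathbb R^{[n,d+1]}$ has independent $N(0,1/n)$ entries. For odd $d$, this is a homogeneous tensor system whose Z-eigenvalues are those of $A$ shifted by $-\mu$. A Z-eigenvalue of $A$ above $\mu$ produces a solution that escapes along a ray. The question is whether a solution with a moving direction can escape when no ray does.

**Contributions.** We prove that, for every sufficiently large fixed $d$, moving directions give no advantage as $n\to\infty$. First, Section III establishes an inequality that holds simultaneously for all families of a fixed number of states. Second, Section IV shows that the largest Z-eigenvalue converges to
$$\lambda=\lambda_d:=\sqrt{\frac{d\log d}{d-1}} .$$
Both results hold for all $d\ge2$. The constant $\lambda_d$ is already implicit in [7], [8]. Finally, Sections V and VI prove the main result: for $d\ge d_0$, the largest growth rate over all trajectories has the same limit. Section VII gives consequences for the tests of [1], the radius of [8], and nonhomogeneous systems.

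*Notation:* $|\cdot|$ is the Euclidean norm, $\langle\cdot,\cdot\rangle$ the Euclidean, Frobenius or $L^2$ inner product, and $\circ$ the entrywise product. The symbol $\|\cdot\|$ denotes the operator norm for operators and the $L^2$ norm for functions. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$ with all other parameters fixed.

## II. Preliminaries

Write $F(x)=Ax^d$, $H(x)=x^\top F(x)$ and $\varphi(x)=x^{\otimes d}$. Then
$$\mathbb E\,F_i(x)F_j(y)=\delta_{ij}(x^\top y)^d/n,\qquad\langle\varphi(x),\varphi(y)\rangle=(x^\top y)^d .$$
A real number $\zeta$ is a *Z-eigenvalue* if $F(x)=\zeta x$ for some real unit vector $x$. The largest one is denoted by $\lambda_Z^{\max}(A)$.

Put $x=y/|y|$ in (1), and use the time $t$ that advances at rate $|y|^{d-1}$. Then
$$\frac{dx}{dt}=F(x)-H(x)x,\qquad \frac{d}{dt}\log|y|=H(x)-\mu.\tag{2}$$
Solutions of the first equation on the unit sphere are called *orbits*. Define
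$$\alpha(A)=\lim_{T\to\infty}\ \max_{\text{orbits}}\ \frac1T\int_0^TH(x(t))\,dt .$$
The limit exists by subadditivity, and $\alpha(A)\ge\lambda_Z^{\max}(A)$. If $\mu>\alpha(A)$, then $|y|\le Ce^{-ct}|y(0)|$ in the time $t$, so (1) is globally asymptotically stable.

**Lemma 1.** *There is an absolute constant $C$ such that, for each $d\ge2$, w.h.p. all unit vectors $x$ satisfy*
$$|F(x)|^2+\tfrac1d\|DF(x)|_{x^\perp}\|^2\le C\lambda^2.\tag{3}$$
*Given $\eta\in(0,1)$, if $d$ is large enough, then w.h.p. (3) holds with $C=1+\eta$, and all unit vectors with $\sqrt d\,|x-y|\le1/\eta$ satisfy*
$$H(x)+H(y)\le\lambda\big(|\varphi(x)+\varphi(y)|+\eta\big).\tag{4}$$

*Proof.* Consider the unit tensors
$$u_1\otimes\varphi(x)+u_2\otimes\frac{D\varphi(x)v}{\sqrt d},\qquad u\otimes\frac{\varphi(x)+\varphi(y)}{|\varphi(x)+\varphi(y)|},$$
where $v\perp x$ and $|v|^2=|u|^2=|u_1|^2+|u_2|^2=1$. In the second family, $\sqrt d|x-y|\le1/\eta$ and $d>\eta^{-2}$. These tensors are $O(\sqrt d)$-Lipschitz in $x,y$ and $O(1)$-Lipschitz in the other vectors. Each family therefore has $\epsilon$-covering number at most $d^{n/2}(C'/\epsilon)^{C'n}$. Here $C'$ is absolute for the first family and depends only on $\eta$ for the second.

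Apply a union bound at scale $\epsilon$, Dudley's bound below that scale, and Gaussian concentration [12]. W.h.p., the supremum of $\langle A,\cdot\rangle$ over either family is at most $(1+O(\epsilon))\sqrt{\log d}+C(\epsilon,C')$. This proves both versions of (3). It also proves (4), since $H(x)+H(y)\le|F(x)+F(y)|+|x-y||F(y)|$. ∎

## III. An Inequality for Finite Families of States

### A. Formulation

Let $X\in\mathbb R^{n\times M}$ have unit columns, and let $F(X)$ be obtained by applying $F$ to each column. Put $Q=X^\top X$ and $K=Q^{\circ d}$. Given $L\in\mathbb R^{M\times M}$ and positive definite diagonal matrices $P,\Delta$, set $\Gamma=dP+\Delta$ and
$$\begin{aligned}\Phi={}&\log\det(I+P^{-1}Q)-\log\det(I+\Gamma^{-1}K)\\&+\operatorname{tr}\big[\Gamma^{-1}L^\top PL-(\Gamma+K)^{-1}L^\top(P+Q)L\big].\end{aligned}\tag{5}$$

**Theorem 1.** *Fix $d\ge2$, $M\ge1$, $\epsilon>0$ and a compact set of such triples $(L,P,\Delta)$. W.h.p., all these triples and all $X$ with unit columns satisfy*
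$$\Phi+\|(F(X)-XL)\Delta^{-1/2}\|_F^2\ge-\epsilon .$$

The proof uses an interpolation of Gordon–Guerra type [13], [14], in the exponential form used by Stojnic [15]. Its error term has a sign only when certain overlap matrices are symmetric. Such symmetry was established for vector spin glasses by Panchenko [16]; here it follows directly from rotation invariance. The idea of working at an extremal point of the interpolation comes from Mourrat [17].

### B. Proof of Theorem 1

*Step 1: Interpolation.* By Lemma 1, $F$ is w.h.p. bounded and Lipschitz on the sphere, uniformly in $n$. Using nets, we may thus fix $(Q,L,P,\Delta)$ and a deterministic set $\mathcal X$ of at most $e^{Cn}$ matrices with $X^\top X=Q$. By Markov's inequality, it suffices to prove
$$\limsup_{n\to\infty}\frac1n\log\mathbb E\exp\Big(-\frac n2\min_{\mathcal X}\|(F(X)-XL)\Delta^{-1/2}\|_F^2\Big)\le\frac\Phi2.\tag{6}$$

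Fix $b>1$ and a small $\eta>0$. Let $G_1,G_2\in\mathbb R^{n\times M}$ have independent $N(0,1/n)$ entries, independent of $A$. For $t\in[0,1]$, $S\succeq\eta I$ and symmetric $V$ with $\|V\|_F\le\eta$, define
$$Y=\sqrt t\,F(X)+\sqrt{1-t}\,G_1K^{1/2}-XL,\qquad N=(\Delta+(1-t)dP+V)^{-1},$$
$$\mathcal H(X)=-\tfrac12\langle YN,Y\rangle+\langle G_2S^{1/2},X\rangle,$$
$$Z=\sum_{X\in\mathcal X}e^{bn\mathcal H(X)},\qquad f(t,S,V)=\frac1n\log\mathbb E\,Z^{1/b}.$$

Let $\mathbb E_*$ denote the following expectation. The Gaussian variables are reweighted by $Z^{1/b}/\mathbb EZ^{1/b}$. Given them, $X_1,X_2,X_3$ are independent with weights $e^{bn\mathcal H}/Z$. Put $R_{ij}=X_i^\top X_j$.

If $\mathcal H$ is replaced by $\mathcal H+uO$, direct differentiation and $b>1$ give
$$\partial_uf=\mathbb E_*O(X_1),\qquad\partial_u^2f\ge n\operatorname{Var}_*O(X_1).\tag{7}$$

Consider
$$\Psi=f-\tfrac12\langle S,P+Q\rangle-\eta t-C_0\|V\|_F^2/\eta^2 .$$
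Since $Z^{1/b}\le\sum e^{n\mathcal H}$, we have $f\le C+\frac12\langle S,Q\rangle$. By Jensen's inequality, $\Psi(1,\eta I,0)$ is bounded below uniformly in $n$. Hence, for large $C_0$, the function $\Psi$ attains its maximum at a point where $\|V\|_F<\eta$ and $S$ is bounded uniformly in $n$. Steps 2 and 3 take place at this point.

*Step 2: Symmetry of $R_{12}$.* Let $\Omega$ be a fixed skew-symmetric matrix, and put
$$O(X)=\langle G_2\Omega S^{1/2},X\rangle,\qquad a_{ij}=\operatorname{tr}(S^{1/2}\Omega S^{1/2}R_{ij})=-a_{ji}.$$
Replacing $G_2$ by $G_2e^{u\Omega}$ does not change $f$. Differentiating twice and using (7), we obtain $\mathbb E_*O(X_1)=0$ and
$$n\,\mathbb E_*O(X_1)^2\le-\mathbb E_*\langle G_2\Omega^2S^{1/2},X_1\rangle .$$
The right-hand side is bounded uniformly in $n$, by Gaussian integration by parts. Another integration by parts gives
$$\mathbb E_*[a_{12}O(X_1)]=b\,\mathbb E_*a_{12}^2-(2b-1)\,\mathbb E_*[a_{12}a_{13}].$$
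Expanding $\mathbb E_*(a_{12}+a_{23}+a_{31})^2\ge0$ yields $2\mathbb E_*[a_{12}a_{13}]\le\mathbb E_*a_{12}^2$. So the last display is at least $\frac12\mathbb E_*a_{12}^2$. By the Cauchy–Schwarz inequality, $\mathbb E_*a_{12}^2\le4\mathbb E_*O(X_1)^2\to0$. Since $S\succeq\eta I$ and $\Omega$ is arbitrary,
$$\mathbb E_*\|R_{12}-R_{12}^\top\|_F^2\to0.\tag{8}$$

*Step 3: The maximum has $t=0$.* Let $\bar R$ be the symmetric part of $R_{12}$, and put $\chi=(b-1)\mathbb E_*(Q-\bar R)$. Integration by parts gives $2\nabla_Sf=Q+\chi$. Maximality in $S$ therefore implies $\chi\preceq P$.

Next, use $N$ as a coordinate in place of $V$. Maximality bounds the gradient of $f$ in $N$, and bounds its Hessian from above. Put $U=YN$. By (7), $U^\top U$ has a bounded mean $W\succeq0$ under $\mathbb E_*$, and its entries have variance $O(1/n)$.

Gaussian interpolation in $t$ gives, with $U_i=U(X_i)$,
$$2\partial_tf=(b-1)\,\mathbb E_*\langle U_1^\top U_2,K-R_{12}^{\circ d}\rangle-\langle W,dP\rangle.\tag{9}$$
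There is no one-sample covariance term, because $F(X)$ and $G_1K^{1/2}$ have the same law. By (8), we may replace $R_{12}$ by $\bar R$ in (9), with an error $o(1)$.

Since $\pm\bar R\preceq Q$, the Schur product theorem gives $\pm\bar R^{\circ j}\preceq Q^{\circ j}$ by induction on $j$. In particular, $K-\bar R^{\circ d}\succeq0$. Moreover,
$$dQ^{\circ(d-1)}\circ(Q-\bar R)-(K-\bar R^{\circ d})=(Q-\bar R)\circ\sum_{j=0}^{d-1}Q^{\circ(d-1-j)}\circ(Q^{\circ j}-\bar R^{\circ j})\succeq0 .$$
The symmetric part of $U_1^\top U_2$ is at most $\frac12(U_1^\top U_1+U_2^\top U_2)$, which concentrates at $W$. Hence
$$2\partial_tf\le d\,\langle W,Q^{\circ(d-1)}\circ\chi-P\rangle+o(1)\le o(1),$$
because $Q^{\circ(d-1)}\circ P=P$. A maximum with $t>0$ would require $\partial_tf\ge\eta$. So $t=0$ for large $n$.

*Step 4: The value at $t=0$.* We treat $V=0$. Any other $V$ replaces $\Gamma$ by $\Gamma+V$ and changes the bound by $O(\eta)$. Set
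$$\Theta=S+(P+Q)^{-1}-L(\Gamma+K)^{-1}L^\top,\qquad\Xi=\Theta+L\Gamma^{-1}L^\top\succ0 .$$
Add $\frac12\langle\Theta,Q-X^\top X\rangle$, which vanishes on $\mathcal X$, to $\mathcal H$. Then maximize over all $X\in\mathbb R^{n\times M}$. The rows decouple, and $f\le C/b+\log\mathbb E\,e^{\max q}$, where
$$q(x)=-\tfrac12|\Gamma^{-1/2}(g_1-L^\top x)|^2+g_2^\top x-\tfrac12x^\top\Theta x+\tfrac12\langle\Theta,Q\rangle,\qquad x\in\mathbb R^M,$$
with independent $g_1\sim N(0,K)$ and $g_2\sim N(0,S)$.

We have $e^{\max q}=(2\pi)^{-M/2}(\det\Xi)^{1/2}\int e^{q(x)}dx$. Taking the expectation inside the integral gives
$$2\log\mathbb E\,e^{\max q}=\log\det\Xi+\log\det(P+Q)-\log\det(I+\Gamma^{-1}K)+\langle\Theta,Q\rangle .$$
Since $\log\det\Xi\le\langle\Xi,P\rangle-M-\log\det P$, this is at most $\Phi+\langle S,P+Q\rangle$.

Consequently, $\Psi(1,\eta I,0)\le\max\Psi\le\Phi/2+C/b+O(\eta)$ for large $n$. Averaging over $G_2$ shows that $f(1,\eta I,0)$ dominates the expression under the limit in (6). Letting $b\to\infty$ and $\eta\to0$ proves (6). ∎

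## IV. The Largest Z-Eigenvalue

The next result belongs to the equilibrium theory of [7]–[9]. We include a short proof, which uses the likelihood-ratio method of [18].

**Theorem 2.** *For each $d\ge2$, $\lambda_Z^{\max}(A)\to\lambda_d$ in probability.*

*Proof.* The Z-eigenvalues are bounded by Lemma 1. Apply Theorem 1 with $M=1$, with $X$ an eigenvector and $L=\zeta$ its eigenvalue, and with $P=p$, $\Delta=p^2$. As $p\to0$, $\Phi\to\log d-(1-1/d)\zeta^2$. This gives the upper bound.

For the lower bound, fix $0<\zeta<\lambda_d$ and put $\sigma=n^{-5d}$. Draw a uniform unit vector $x$. Then draw $A$ conditioned on $F(x)+\sigma g=\zeta x$, where $g\sim N(0,I/n)$ is independent. Call the resulting law of $A$ the *planted law*.

*An eigenvalue under the planted law.* W.h.p., $|F(x)-\zeta x|\le2\sigma$. The matrix $DF(x)|_{x^\perp}$ still has independent $N(0,d/n)$ entries. Consider the map
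$$(u,\zeta')\mapsto F(x+u)-\zeta'(x+u),\qquad(u,\zeta')\in x^\perp\times\mathbb R .$$
Its Jacobian at $(0,\zeta)$ is block triangular, and its diagonal blocks are $-1$ and a shifted Gaussian matrix. For a fixed $m\times m$ matrix $B_0$ and a standard Gaussian matrix $G$, one has $\mathbb P(\|(B_0+G)^{-1}\|\ge t)\le2.35\sqrt m/t$ [19]. So the inverse Jacobian has norm $O(n^2)$ w.h.p. The second derivatives are $O(1+\|A\|_F)=O(n^d)$. The Newton–Kantorovich theorem now gives a Z-eigenvalue $\zeta+o(1)$.

*Comparison of the two laws.* It remains to show that the likelihood ratio has second moment $1+o(1)$, since this forces the total variation distance to vanish. The second moment equals
$$\mathbb E_\rho\Big[(1-c^2)^{-n/2}\exp\Big(\frac{n\zeta^2}{1+\sigma^2}\,\frac{c(\rho-c)}{1-c^2}\Big)\Big],\qquad c=\frac{\rho^d}{1+\sigma^2},$$
where $\rho$ is the inner product of two independent uniform unit vectors. The density of $\rho$ is at most $\sqrt n(1-\rho^2)^{(n-3)/2}$. The integrand is $1+o(1)$ for $|\rho|\le n^{-2/5}$, and it does not decrease when $\rho$ is replaced by $|\rho|$.

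For $0<\rho<1$, write $c=\rho^D$ with real $D\ge d$. Put $u=\rho^{D-1}$ and $s=(1-c^2)/(1-\rho^2)$. Then $1+\rho^2\le s\le D$. Also $s\ge Du$, because $\sinh Dt\ge D\sinh t$ for $t\ge0$. Hence
$$\frac{c(\rho-c)}{1-c^2}=\frac u{1+u}\Big(1-\frac1s\Big)\le\frac{s-1}{D+s}\le\frac{\log s}{2\lambda_D^2}\le\frac{\log s}{2\lambda_d^2}.$$
For the middle inequality, $(D+s)\log s/(s-1)$ decreases on $(1,D]$, as follows from $\log s\ge2(s-1)/(s+1)$. Its value at $D$ is $2\lambda_D^2$.

Also $(1-\rho^2)^{-3/2}=O(s^{3/2}\sigma^{-3})$. The range $|\rho|>n^{-2/5}$ therefore contributes at most
$$O(\sqrt n\,\sigma^{-3})\,(1+n^{-4/5})^{3/2-n(1-\zeta^2/\lambda_d^2)/2}=o(1).\qquad∎$$

## V. Growth Along a Time Window

From now on, orbits are parametrized by $s=\lambda\sqrt d\,t$, and a prime denotes $d/ds$. Along an orbit, write $h=H(x)/\lambda$ and $\varphi=\varphi(x)$. Then
$$x'+\frac{h}{\sqrt d}\,x=\frac{F(x)}{\lambda\sqrt d}.\tag{10}$$
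For large $d$, Lemma 1 gives $|h|\le2$ and $|\varphi'|=\sqrt d|x'|\le2$.

### A. Continuous form of Theorem 1

Let $I=[-\ell,\ell]$ and $\gamma>0$. Take a weight $w\propto e^{\psi}\cos(\pi s/2\ell)$, positive inside $I$, with $\|w\|=1$. Define
$$\beta=\frac h{\sqrt d}-\frac{w'}w,\qquad B=\partial_s+\beta,\qquad B^*=-\partial_s+\beta,$$
$$\xi=\frac{w\sqrt d\,x}{\sqrt\gamma},\qquad\phi=\frac{w\varphi}{\sqrt\gamma}.$$
For a vector-valued function $u$, let $[u]$ be the finite-rank operator on $L^2(I)$ with kernel $\langle u(s),u(s')\rangle$. Put $\Pi=[\phi](1+[\phi])^{-1}$ and
$$\mathcal L=\log\det(1+[\xi])-\log\det(1+[\phi]),$$
$$\mathcal T_0=\operatorname{tr}(B^*\Pi B)-\operatorname{tr}\big((1-\Pi)[B\phi]\big),\qquad\mathcal T_1=\operatorname{tr}\big((1-\Pi)([B\phi]-[B\xi])\big).$$

**Lemma 2.** *Fix $d$ and $\epsilon>0$. W.h.p.,*
$$\mathcal L+\lambda^2(\mathcal T_0+\mathcal T_1)\ge-\epsilon$$
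*for all orbits, all $\ell,\gamma$ in a fixed compact subset of $(0,\infty)$, and all $\psi$ whose $C^2$ norm is below a fixed bound.*

*Proof.* Take $M$ equally spaced interior points $s_j$, with spacing $\delta_M=2\ell/(M+1)$. Let $X$ have columns $x(s_j)$, and put $\mathsf W=\operatorname{diag}(\sqrt{\delta_M}\,w(s_j))$. Let $\mathsf B$ be the skew-symmetric central difference matrix with zero boundary values, plus $\operatorname{diag}\beta(s_j)$. For a small $\tau>0$, use Theorem 1 with
$$L=\lambda\sqrt d\,\mathsf W\mathsf B^\top\mathsf W^{-1},\qquad P=\frac\gamma d\mathsf W^{-2},\qquad\Delta=\tau\gamma\mathsf W^{-2}.$$
For fixed $M$ and $\tau$, these triples lie in a compact set independent of $n$. By Lemma 1, $\xi$ and $\phi$ are bounded in $C^2$ uniformly in $n$. By (10), the residual term in Theorem 1 is $O(M^{-2}/\tau)$.

Let $T_u$ denote the operator $g\mapsto\int ug$. Its Hilbert–Schmidt norm is $\|u\|$, and
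$$[u]=T_u^*T_u,\qquad B^*\Pi B=T_{B^*\phi}^*(1+T_\phi T_\phi^*)^{-1}T_{B^*\phi}.$$
So $\mathcal L+\lambda^2(\mathcal T_0+\mathcal T_1)$ is a function of $(\xi,\phi,B\xi,B^*\phi)$ that is Lipschitz on bounded subsets of $L^2$, uniformly in $n$.

Substitution in (5) shows that $\Phi$ equals this function, up to $O(\tau)$, evaluated at the step functions of the sampled vectors $(\xi,\phi,\mathsf B\xi,\mathsf B^\top\phi)$. These converge in $L^2$, uniformly over all the data. Choose $\tau$ small and then $M$ large. ∎

### B. The window estimate

For an interval $J$, let $\operatorname{Var}_J=\operatorname{avg}_J|\varphi-\operatorname{avg}_J\varphi|^2$, and define
$$\mathcal V(J)=|J|^2\operatorname{Var}_J=\tfrac12\iint_{J\times J}|\varphi(s)-\varphi(s')|^2\,ds\,ds' .$$
This quantity increases with $J$, and $\mathcal V(J)\le|J|^2$.

**Proposition 1.** *There is an absolute constant $C_1$ such that every $\delta\in(0,1)$ admits $\nu\ge4$ and $d_0$ with the following property. Fix $d\ge d_0$ and $\ell_{\max}\ge1$. W.h.p., for every orbit and every interval $I$ of length $2\ell$ with $1\le\ell\le\ell_{\max}$ and $\mathcal V(I)\le\nu$,*
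$$\int_J(h-1)\le\frac{C_1\delta\nu-\mathcal V(J)}{4\ell}$$
*for all intervals $J$ in the middle half of $I$ with $|J|\ge\ell/4$.*

*Proof.* Center $I$ at zero and put $\theta=\nu/\ell^2$. Since $|J|\le\ell$, it suffices to show
$$\operatorname{avg}_Jh\le1-\tfrac14\operatorname{Var}_J+\tfrac14C_1\delta\theta.\tag{11}$$
Below, the constants $C,c>0$ depend at most on $\delta$. Parameters are chosen in this order: $\nu$ large, $\omega$ small, $\theta_0$ small, $\eta$ in Lemma 1 small, and $d_0$ large.

*Step 1: Reduction to a small cap.* If $\theta\ge\theta_0$, then $\ell$ is bounded, so (4) applies to all pairs of times in $J$. Average (4) over $J\times J$ and use
$$|\varphi(s)+\varphi(s')|\le2-\tfrac14|\varphi(s)-\varphi(s')|^2.$$
This gives (11) when $\eta\le\delta\theta_0$.

Let $\theta<\theta_0$. Since $\operatorname{Var}_I\le\theta/4$, some point $e$ of the orbit segment satisfies $\operatorname{avg}_I|\varphi-\varphi(e)|^2\le\theta/2$. As $|\varphi'|\le2$,
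$$\max_I|\varphi-\varphi(e)|^3\le C\theta\ell=C\sqrt{\nu\theta}.$$
Write $x=re+z/\sqrt d$ with $z\perp e$, so that $|\varphi-\varphi(e)|^2=2(1-r^d)$. For small $\theta_0$ we obtain, on $I$,
$$r=\sqrt{1-|z|^2/d},\qquad|z|\le\omega^3,\qquad\operatorname{avg}_I|z|^2\le\theta .$$

Put $h_e=H(e)/\lambda$. By (3), $|H(x)/\lambda-h_e|\le C\sqrt d|x-e|$. If $h_e\le1-\omega^2$, then $h\le1-\omega^2/2$ on $I$. In that case (11) follows from $\operatorname{Var}_J\le16\theta$.

Otherwise, $H/\lambda\ge1-2\omega^2$ on the whole cap $\sqrt d|x-e|\le2\omega^3$. There, (3) with constant $1+\eta$ gives $\|DF(x)|_{x^\perp}\|\le C\omega\lambda\sqrt d$. So the vector field $x\mapsto x'$ is $C\omega$-Lipschitz on the cap.

The average of $\sqrt d\,x'$ against a smooth bump of width $\ell$ is $O(\sqrt\theta/\ell)$, by integration by parts. Compare $\sqrt d\,x'(s)$ with this average and use $1/\ell\le\omega$. We obtain
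$$|z'|\le C\omega\sqrt\theta\,\varrho,\qquad\varrho:=1+|z|/\sqrt\theta.\tag{12}$$

*Step 2: The weight.* In Lemma 2, choose
$$\gamma=\delta\theta,\qquad\psi(0)=0,\qquad\psi'(s)=\frac{h(s)-h_e}{\sqrt d}+\frac1\nu\int_0^s|z|^2 .$$
Then $|\psi|\le C\sqrt{\nu/d}+2\le3$. Thus $w^2$ is comparable to $\ell^{-1}\cos^2(\pi s/2\ell)$, with absolute constants, and
$$\beta'=\frac{\pi^2}{4\ell^2\cos^2(\pi s/2\ell)}-\frac{|z|^2}\nu.\tag{13}$$
The last term convexifies the weight, as in a Carleman estimate. It will absorb errors proportional to
$$\mathcal A:=\theta\int w^2\varrho^4\le8\theta+\frac8\theta\int w^2|z|^4 .$$

Decompose $\varphi$ orthogonally according to its degree in $z$. Up to isometries,
$$\varphi=(r^d,\ r^{d-1}z,\ \varphi_2),\qquad\sqrt d\,x=(\sqrt d\,r,\ z),\tag{14}$$
where $\varphi_2=\bigoplus_{j\ge2}\binom dj^{1/2}d^{-j/2}r^{d-j}z^{\otimes j}$. In particular,
$$|\varphi_2|+(1-r^d)\le C|z|^2,\qquad|\varphi_2'|+d|r'|\le C|z||z'|.\tag{15}$$

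We need two bounds on the kernel of $\Pi$:
$$|\Pi(s,s')|\le C\,(w\varrho)(s)\,(w\varrho)(s'),\qquad\Pi(s,s)\ge c\,w^2|z|^2/\theta.\tag{16}$$
To prove them, write $\Pi(s,s)=\phi(s)^\top(1+\Sigma)^{-1}\phi(s)$ with $\Sigma=\int\phi\phi^\top$. The mean $\bar\varphi=\int w^2\varphi$ satisfies $\Sigma\succeq\bar\varphi\bar\varphi^\top/\gamma$. Hence
$$\Pi(s,s)\le2w^2\big(1+|\varphi-\bar\varphi|^2/\gamma\big)\le Cw^2\varrho^2 .$$
The Cauchy–Schwarz inequality gives the first bound. For the second, let $u$ be the unit vector along $z(s)$ in the middle block of (14). Then $u^\top\Sigma u\le C$ and $\Pi(s,s)\ge\langle u,\phi(s)\rangle^2/(1+u^\top\Sigma u)$.

*Step 3: The determinants.* Put $\xi_0=w\,(r,z)/\sqrt\gamma$. Then $[\xi]=[\xi_0]+(d-1)[wr]/\gamma$, and the rank-one operator $[wr]/\gamma$ is at most $[\xi_0]$. Hence $\det(1+[\xi])\le d\det(1+[\xi_0])$. Also $[\phi]\succeq[r^{d-1}\xi_0]$.

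Let $\Sigma_0=\int\xi_0\xi_0^\top$. Concavity of $\log\det$ and $r^{2d-2}\ge\frac12$ give
$$\mathcal L\le\log d+2\int(1-r^{2d-2})\,\xi_0^\top(1+\Sigma_0)^{-1}\xi_0\le\log d+C\mathcal A.\tag{17}$$
The last inequality uses the argument for the first bound in (16), applied to $\xi_0$.

*Step 4: The term $\mathcal T_0$.* Let $(u_i)$ be an orthonormal eigenbasis of $[\phi]$, with eigenvalues $\kappa_1\ge\kappa_2\ge\dots\ge0$. By (14),
$$\sum_{i\ge2}\kappa_i\le\gamma^{-1}\int w^2(1-r^{2d})\le C .$$
So $\kappa_1\ge1/\gamma-C$ is large when $\theta_0$ is small.

Define $b_{ij}=\langle u_i,Bu_j\rangle$ if $\kappa_j>0$, and $b_{ij}=\langle B^*u_i,u_j\rangle$ if $\kappa_i>0$. Eigenfunctions with positive eigenvalue are $w$ times a smooth function, so the two definitions agree where both apply. Omitting the pairs with $\kappa_i=\kappa_j=0$, we have
$$\mathcal T_0=\sum_{i,j}b_{ij}^2\,\frac{\kappa_i-\kappa_j}{1+\kappa_i}.$$

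Set $f_i=\log(1+\kappa_i)$ for $i\ge2$, and $f_1=1+f_2$. Then
$$\frac{\kappa_i-\kappa_j}{1+\kappa_i}\le f_i-f_j\quad\text{for all }i,j.$$
For $i,j\ge2$, this is $1-t\le-\log t$. For $i=1\ne j$, the left side is at most $1$. For $j=1\ne i$, it holds because $\kappa_1$ is large and $\kappa_2\le C$.

Summing, and integrating by parts, we find
$$\mathcal T_0\le\sum_if_i\big(\|B^*u_i\|^2-\|Bu_i\|^2\big)=2\int\beta'\sum_if_iu_i^2 .$$
Since $f_i$ is comparable to $\kappa_i/(1+\kappa_i)$, the inner sum is comparable to $\Pi(s,s)$. By (13) and (16),
$$\mathcal T_0\le\frac C{\ell^3}\int\varrho^2-\frac c{\nu\theta}\int w^2|z|^4\le\frac{C\theta}\nu-\frac{c\mathcal A}\nu.\tag{18}$$

*Step 5: The term $\mathcal T_1$.* Write $\nabla u=u'+hu/\sqrt d$, so that $B(wu)=w\nabla u$. We treat the three blocks of (14) separately, using (12), (15) and $d^{-1/2}\le\omega$.

The third block contributes at most $\|w\nabla\varphi_2\|^2/\gamma\le C\omega^2\mathcal A$.

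In the second block, both $\nabla z$ and $\nabla(r^{d-1}z)$ are $O(\omega\sqrt\theta\varrho)$, and their difference is $O(\omega\theta^{3/2}\varrho^3)$. The corresponding kernel in $[B\phi]-[B\xi]$ is thus bounded by
$$C\omega^2\theta\,w(s)w(s')\big(\varrho(s)^3\varrho(s')+\varrho(s)\varrho(s')^3\big).$$
Its trace is at most $C\omega^2\mathcal A$ in absolute value. By (16), so is its trace against $\Pi$.

For the first block, let $\mathcal N(g)=\langle g,(\gamma+[w\varphi])^{-1}g\rangle$. This block contributes $\mathcal N(w\nabla(r^d))-\mathcal N(w\sqrt d\,\nabla r)$. We have
$$\nabla(r^d)=h/\sqrt d+g_1,\qquad\sqrt d\,\nabla r=h+g_2,\qquad|g_i|\le C\omega\theta\varrho^2 ,$$
so $\|wg_i\|^2\le C\omega^2\gamma\mathcal A$. Put $v=(\gamma+[w\varphi])^{-1}(wh)$ and $a=\int vw\varphi$. Then
$$h=\langle a,\varphi\rangle+\gamma v/w,\qquad\mathcal N(wh)=|a|^2+\gamma\|v\|^2.\tag{19}$$
The first block therefore contributes at most
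$$-(1-\tfrac1d)\mathcal N(wh)+2\langle v,w(g_1/\sqrt d-g_2)\rangle+\|wg_1\|^2/\gamma .$$
The middle term is at most $\frac14\gamma\|v\|^2+C\omega^2\mathcal A$. Altogether,
$$\mathcal T_1\le-(1-\tfrac1d)|a|^2-\tfrac14\gamma\|v\|^2+C\omega^2\mathcal A.\tag{20}$$

*Step 6: Conclusion.* Apply Lemma 2 with $\epsilon=\ell_{\max}^{-2}\le\theta/\nu$. Insert (17), (18) and (20), and use $\log d=\lambda^2(1-1/d)$. This gives
$$(1-\tfrac1d)(|a|^2-1)+\tfrac14\gamma\|v\|^2\le\frac{C\theta}\nu+\Big(\frac C{\lambda^2}+C\omega^2-\frac c\nu\Big)\mathcal A .$$
The coefficient of $\mathcal A$ is negative when $\omega$ is small and $d$ is large. For large $\nu$, we conclude that $|a|^2\le1+\delta\theta-\frac14\gamma\|v\|^2$.

Since $|\varphi|=1$, we have $2\langle a,\varphi\rangle=1+|a|^2-|\varphi-a|^2$, and $\operatorname{avg}_J|\varphi-a|^2\ge\operatorname{Var}_J$. Since $J$ lies in the middle half of $I$ and $|J|\ge\ell/4$, we have $\operatorname{avg}_J|v/w|\le C_2\|v\|$ with $C_2$ absolute. Hence (19) gives
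$$\operatorname{avg}_Jh\le1+\tfrac12\delta\theta-\tfrac12\operatorname{Var}_J+\gamma\big(C_2\|v\|-\tfrac18\|v\|^2\big).$$
The last term is at most $2C_2^2\delta\theta$. This proves (11). ∎

## VI. Spectral Criterion for Stability

### A. Covering an orbit by windows

We choose the window lengths by a stopping rule, in the manner of the Fefferman–Phong decomposition [20]. Let $\ell(s)$ be the largest $\ell\le\ell_{\max}$ with $\mathcal V([s-\ell,s+\ell])\le\nu$. Since $\nu\ge4$, we have $\ell(s)\ge1$. Monotonicity of $\mathcal V$ makes $\ell(\cdot)$ $1$-Lipschitz. Define
$$s_0=0,\quad\ell_i=\ell(s_i),\quad s_{i+1}=s_i+\ell_i/4,\quad J_i=[s_{i-1},s_{i+1}],\quad v_i=\mathcal V(J_i)/\nu .$$
Then $\frac34\le\ell_{i+1}/\ell_i\le\frac54$. So $J_i$ lies in the middle half of $I_i=[s_i-\ell_i,s_i+\ell_i]$, and $|J_i|\ge\ell_i/4$.

**Lemma 3.** *There is an absolute constant $C_3$ such that, for all $m$,*
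$$\sum_{i=1}^m\frac1{\ell_i}\le C_3\Big(\sum_{i=1}^m\frac{v_i}{\ell_i}+\frac{s_{m+1}}{\ell_{\max}^2}+1\Big).$$

*Proof.* Let $i>20$. We claim that, with $C$ absolute,
$$\frac1{\ell_i}\le\frac{\ell_i}{\ell_{\max}^2}+C\sum_{|j-i|\le20}\frac{v_j}{\ell_j}+\frac1{100}\sum_{|j-i|\le20}\frac1{\ell_j}.\tag{21}$$
If $\ell_i=\ell_{\max}$, the first term suffices. Otherwise $\mathcal V(I_i)=\nu$, and there are two cases.

Suppose $I_i\subset[s_{i-20},s_{i+20}]$. The intervals $J_j$ with $|j-i|\le20$, and their consecutive overlaps, have lengths comparable to $\ell_i$. Comparing the means of $\varphi$ across these overlaps gives $\mathcal V(I_i)\le C\sum_{|j-i|\le20}\mathcal V(J_j)$. So the second term suffices.

If the inclusion fails, some twenty of these $\ell_j$ have sum below $4\ell_i$. By the Cauchy–Schwarz inequality, their reciprocals have sum at least $100/\ell_i$. So the third term suffices.

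Sum (21) over $20<i\le m$. The third terms contribute at most $\frac{41}{100}\sum_{j\le m}1/\ell_j+O(1)$, and this sum is absorbed on the left. All boundary terms are $O(1)$, because $\ell_j\ge1$ and $v_j\le1$. Finally, $\sum_{i\le m}\ell_i\le4s_{m+1}$. ∎

### B. Main result

**Theorem 3 (Hurwitz criterion for Gaussian tensors of high order).** *There is an absolute constant $d_0$ with the following property. Fix $d\ge d_0$, and let $A\in\mathbb R^{[n,d+1]}$ have independent $N(0,1/n)$ entries. Then $\alpha(A)$ and $\lambda_Z^{\max}(A)$ both converge in probability to $\lambda_d$ as $n\to\infty$. Consequently, for each fixed $\mu\ne\lambda_d$, the following are w.h.p. equivalent:*

1. *the origin of (1) is globally asymptotically stable;*
2. *every Z-eigenvalue of $A$ is smaller than $\mu$;*
3. *$\mu>\sqrt{d\log d/(d-1)}$.*

*Proof.* Fix $\delta\in(0,1)$ with $C_1C_3\delta\le1$, and take $\nu$ and $d_0$ from Proposition 1. Fix any $\ell_{\max}\ge1$. The intervals $J_1,\dots,J_m$ cover almost every point of $[s_1,s_m]$ exactly twice. By Proposition 1 and Lemma 3, w.h.p. every orbit satisfies, for all $m$,
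$$2\int_0^{s_{m+1}}(h-1)\le\frac\nu4\sum_{i=1}^m\frac{C_1\delta-v_i}{\ell_i}+O(\ell_{\max})\le\frac{\nu\,s_{m+1}}{4\ell_{\max}^2}+O(\nu+\ell_{\max}).$$
Hence $\alpha(A)\le\lambda_d(1+\nu/\ell_{\max}^2)$ w.h.p. Neither $\nu$ nor $d_0$ depends on $\ell_{\max}$, so $\ell_{\max}$ may be taken arbitrarily large.

The matching lower bound follows from $\alpha(A)\ge\lambda_Z^{\max}(A)$ and Theorem 2. If $\mu>\lambda_d$, then w.h.p. $\mu>\alpha(A)$, and all three statements hold. If $\mu<\lambda_d$, then w.h.p. some Z-eigenvalue exceeds $\mu$. A solution then escapes along its eigenvector, and all three statements fail. ∎

**Remark 1.** Instability for $\mu<\lambda_d$ holds for every $d\ge2$, by Theorem 2. High order is needed only for Proposition 1, where it supplies the sharp form of Lemma 1 and makes $\lambda^{-2}$ and $d^{-1/2}$ small.

## VII. Illustrative Examples

Throughout this section, $d\ge d_0$ is fixed and $A$ is as in Theorem 3.

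### A. Example 1: Conservatism of symmetrization

The global tests of [1] certify that $|y|^2$ does not increase. For (1), this requires $\mu\ge\max_{|x|=1}H(x)$, which is the largest Z-eigenvalue of $\operatorname{sym}(A)$.

This maximum is the ground-state energy of the spherical $(d+1)$-spin model. It converges to a constant $E_d$ [21], and $E_d^2=\log d+\log\log d+O(1)$ as $d\to\infty$ [22]. In contrast, $\lambda_d^2=\log d+o(1)$.

For large $d$, the interval $(\lambda_d,E_d)$ is therefore nonempty. For $\mu$ in this interval, (1) is w.h.p. globally asymptotically stable, although $|y|^2$ increases somewhere on every sphere. No eigenvalue, unfolding or sum-of-squares test for the decrease of $|y|^2$ can succeed there.

### B. Example 2: The resilience radius

Consider the model of [8] with a single interaction order,
$$\dot y=-\mu y+Ay^d,\qquad\mu>0,$$
and put $R_*=(\mu/\lambda_d)^{1/(d-1)}$.

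For fixed $R>R_*$, the ball of radius $R$ w.h.p. contains a nonzero equilibrium, obtained by scaling the top Z-eigenvector.

For fixed $R<R_*$, w.h.p. *every* solution that remains in this ball converges to the origin. Indeed, in the time $t$ of (2),
$$\frac d{dt}\log|y|=H-\mu|y|^{1-d}\le H-\mu R^{1-d},$$
and $\mu R^{1-d}>\alpha(A)$ w.h.p. If $t\to\infty$, then $y\to0$. If $t$ stays bounded, then $\int H\,dt$ stays bounded, and the linear damping gives $y\to0$.

Thus, in this model, $R_*$ is the threshold radius for all nontrivial recurrent motion, including limit cycles and chaos.

### C. Example 3: Nonhomogeneous systems

Let $\mu>\lambda_d$. An asymptotically stable continuous homogeneous system has a homogeneous $C^1$ strict Lyapunov function [23]. By Theorem 3, this applies w.h.p. to (1). Comparing degrees gives two conclusions:

- After adding any polynomial terms of degree below $d$, all solutions remain ultimately bounded.
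- After adding any polynomial terms of degree above $d$, the origin remains locally asymptotically stable.

These are the two boundary regimes, $|y|\to\infty$ and $|y|\to0$, of the extended eigenvalue test in [1].

## VIII. Conclusion

For Gaussian tensors of any sufficiently high fixed order, the largest Z-eigenvalue and the largest growth rate over all trajectories have the same high-dimensional limit, $\sqrt{d\log d/(d-1)}$. In this ensemble, the real spectrum of the unsymmetrized tensor therefore gives the exact threshold for global stability. Theorems 1 and 2 hold for all $d\ge2$. Whether Theorem 3 extends to low orders, in particular to cubic vector fields, remains open.
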